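\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\minicr}{\textsc{Min-ICR}}
\newcommand{\minicrx}{\textsc{Min-ICR-Exact}}
\newcommand{\icr}{\textsc{ICR-Dec}}
\newcommand{\minvc}{\textsc{Min-VC}}
\newcommand{\smti}{\textsc{SMTI}}
\newcommand{\smt}{\textsc{SMT}}
\newcommand{\PBP}{\mathit{PBP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}
\title{\bf Offline Interview Minimization in Matching Markets with Ties: Hardness for Ties of Size Two and a Tight $4/3$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
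In a \emph{stable marriage} market whose agents initially know their preferences only up to ties, \emph{interviews} can reveal enough information to guarantee that some matching is stable. The offline problem is to find a smallest such set of interviews when the true preferences are given. Rastegari, Goldberg and Manlove proved that it is NP-hard for ties of size at most $3$. We show that it is NP-hard, and APX-hard, already for ties of size at most $2$ and preference lists of length at most $3$. Lowering either bound makes the problem polynomial-time solvable. We also determine its approximability. There is a polynomial-time $4/3$-approximation algorithm for ties and lists of any size. A smaller constant ratio, even on the restricted instances above, would yield a constant ratio below $2$ for Vertex Cover. Such a ratio is NP-hard under the Unique Games Conjecture by a theorem of Khot and Regev, and NP-hard outright by a 2026 preprint of OpenAI. Finally, we solve the problem exactly in polynomial time when ties occur on one side only, and when the agents on each side share the same ordered list of ties. This answers a question of Rastegari, Goldberg and Manlove.
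\end{abstract}

\section{Introduction}
\label{sec:intro}
\emph{Two-sided matching markets} assign doctors to hospitals and students to universities. Their basic model is the \emph{stable marriage problem} of Gale and Shapley~\cite{GS62}, in which men and women rank one another, and we seek a matching that no man and woman would both like to abandon for each other. The books \cite{GI89,Man13} describe the algorithmic theory.

Participants in such a market seldom arrive with a full ranking. A hospital may be able to sort its applicants into tiers from their files, and yet need to meet the applicants within a tier in order to compare them. Such a meeting is an \emph{interview}. It informs both parties, and an agent can rank any two candidates whom he or she has interviewed. Interviewing can stop once some matching is \emph{super-stable}, that is, stable however the remaining comparisons turn out.

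Rastegari, Goldberg and Manlove~\cite{RGM16} proposed to judge an interview strategy against the least number of interviews after which a super-stable matching exists. They called the problem of computing this benchmark from the true preferences \minicr. Their main theorem \cite[Theorem~9]{RGM16} states that its decision version is NP-complete when the initial information consists of preference lists with ties of size at most $3$. For the variant in which the final matching is prescribed, they gave polynomial-time algorithms in three settings: one side has strict preferences, all ties have size at most $2$, or each side has common tiers. They left open whether \minicr\ itself is tractable in some restricted setting.

We strengthen their theorem in two respects. First, hardness begins at ties of size $2$, even with lists of length at most $3$ (Theorem~\ref{thm:npc}). Second, on these instances a $\lambda$-approximation for \minicr\ gives a $\frac32\lambda$-approximation for Vertex Cover on arbitrary graphs (Theorem~\ref{thm:inapprox}). By the factor-two hardness of Vertex Cover, proved under the Unique Games Conjecture in \cite{KR08} and without it in the preprint \cite{OAI26}, every constant ratio below $4/3$ is therefore NP-hard. We match this bound with a $4/3$-approximation algorithm for all instances with ties (Theorem~\ref{thm:approx}). For instances with ties we also settle the other two settings of \cite{RGM16}: in both, \minicr\ can be solved in polynomial time (Theorems~\ref{thm:oneside} and~\ref{thm:tiers}).

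A small example explains the constant. Suppose that resident $r$ is to be matched to hospital $h$. To learn that he prefers $h$ to a rival hospital in the same tier, $r$ needs two interviews. To learn that it prefers $r$ to a rival resident in the same tier, $h$ also needs two. If both comparisons are required, then three interviews suffice in place of four, since the interview between $r$ and $h$ serves twice. We show that this saving is the only source of intractability. If a shared interview is charged twice, then the best matching and the best interviews can be found together by one minimum cut computation, and we lose a factor of at most $4/3$. Conversely, choosing a stable matching in which the savings occur encodes Vertex Cover.

\paragraph{Related work}
The interview model is due to Rastegari, Condon, Immorlica and Leyton-Brown~\cite{RCIL13}, whose goal is to identify the stable matching that is optimal for one side. Drummond and Boutilier~\cite{DB14} gave heuristics that combine interviews with comparison queries. Bampis et al.~\cite{BDE24} studied markets with complete lists in which one side's preferences are fully known and the other's are entirely unknown. In that case deferred acceptance finds a stable matching with the fewest possible queries, even online, a result that for interviews they attribute to earlier work of Rastegari et al. Theorem~\ref{thm:oneside} extends its offline consequence to arbitrary ties on the uncertain side. Bampis et al.\ also proved that it is NP-hard to minimize the queries that certify the stable matching \emph{optimal} for the uncertain side, which is a different task from ours. Ashlagi et al.~\cite{ACRS25} and Babaioff, Gil and Romm~\cite{BGR26} bounded the number of interviews needed in random markets for interim stability, in which expected values stand in for unknown ones. We know of no earlier approximation algorithm for \minicr, and of no earlier hardness result for it with ties of size $2$.

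Our algorithm uses the rotation poset of Irving and Leather~\cite{IL86}. Optimizing over this poset by minimum cuts goes back to Irving, Leather and Gusfield~\cite{ILG87}, and Faenza, Foussoul and He~\cite{FFH25} developed a framework for doing so with non-linear objectives. For a fixed matching, our relaxation is a bipartite vertex cover problem, similar to one used by Boehmer et al.~\cite{BBHN21} for bribery. Here the cover and the matching are optimized simultaneously. Our reduction encodes the vertex covers of the bipartite double of a graph, an object familiar from the work of Nemhauser and Trotter~\cite{NT75}.

Section~\ref{sec:defs} sets up the model and closes with an outline of the rest of the paper.

\section{Preliminary definitions and results}
\label{sec:defs}
\subsection{\smti, stability and super-stability}
An instance $I$ of the \emph{Stable Marriage problem with Ties and Incomplete lists} (\smti) has a set $M$ of men, a set $W$ of women, and a set $E\subseteq M\times W$ of mutually acceptable pairs. We write a pair as $\{a,c\}$ when it does not matter which member is the man. The \emph{list} of an agent $a$ consists of the candidates $c$ with $\{a,c\}\in E$. It is partitioned into a sequence of non-empty \emph{ties}, also called indifference classes. We write $c>_a c'$ if $c$ lies in an earlier tie than $c'$. A list is \emph{strict} if all its ties have size $1$. The special case $E=M\times W$ is denoted by \smt.

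A \emph{true profile} $\succ$ gives each agent $a$ a strict total order $\succ_a$ on his or her list that extends $>_a$. We write $c\succeq_a c'$ if $c\succ_a c'$ or $c=c'$. A \emph{matching} $\mu$ is a set of disjoint pairs in $E$. The partner of $a$ is $\mu(a)$, with $\mu(a)=\varnothing$ if $a$ is unmatched. Both $>_a$ and $\succ_a$ place $\varnothing$ below every candidate on the list of $a$.

A pair $(m,w)\in E$ \emph{blocks} $\mu$ if $w\succ_m\mu(m)$ and $m\succ_w\mu(w)$. A matching with no blocking pair is \emph{stable}, and a pair that belongs to some stable matching is a \emph{stable pair}. These terms always refer to the true profile. We use the following standard properties.

\begin{fact}[\cite{GS85,GI89}]\label{fact:basic}
Let $\mu$ and $\mu'$ be stable matchings.
\begin{enumerate}[(i)]
\item The same agents are matched in $\mu$ and in $\mu'$.
\item If $(m,w)\in\mu'\setminus\mu$, then exactly one of $\mu(m)\succ_m w$ and $\mu(w)\succ_w m$ holds.
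\end{enumerate}
\end{fact}

We write $\nu$ for the common size of the stable matchings. In an instance with partially ordered preferences, a matching $\mu$ is \emph{super-stable}~\cite{Irv94} if every pair $\{a,c\}\in E\setminus\mu$ has a member, say $a$, who strictly prefers $\mu(a)$ to $c$ in that instance.

\subsection{Interviews and potential blocking pairs}
A set of interviews is a set $T\subseteq E$. It refines $I$ to the instance $I_T$ in which $a$ strictly prefers $c$ to $c'$ if and only if
\[
c>_a c', \qquad\text{or}\qquad c\succ_a c' \ \text{ and }\ \{a,c\},\{a,c'\}\in T .
\]
These relations are partial orders. We say that $T$ \emph{certifies} $\mu$ if $\mu$ is super-stable in $I_T$, and that $T$ is \emph{feasible} if it certifies some matching. Every preference in $I_T$ agrees with $\succ$, so a certified matching is stable.

Let $\mu$ be stable. As in \cite{RGM16}, a pair $(m,w)\in E\setminus\mu$ is a \emph{potential blocking pair} (PBP) if neither $\mu(m)>_m w$ nor $\mu(w)>_w m$. Let $\PBP(\mu)$ be the set of these pairs. We call $a$ a \emph{guard} of the PBP $\{a,c\}$ if $\mu(a)\succ_a c$. In that case $a$ is matched, and $\mu(a)$ and $c$ are distinct members of one tie of $a$. Since $\mu$ is stable, every PBP has at least one guard. The next lemma restates observations from \cite[Section~4.1]{RGM16}.

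\begin{lemma}\label{lem:cert}
A set $T$ certifies a stable matching $\mu$ if and only if $\PBP(\mu)\subseteq T$ and every PBP has a guard $a$ with $\{a,\mu(a)\}\in T$.
\end{lemma}
\begin{proof}
A pair of $E\setminus\mu$ that is not a PBP satisfies the condition of super-stability for every $T$. If $\{a,c\}$ is a PBP, then $\mu(a)>_a c$ fails. Hence $a$ strictly prefers $\mu(a)$ to $c$ in $I_T$ exactly when $a$ is a guard of the pair and both $\{a,c\}$ and $\{a,\mu(a)\}$ belong to $T$.
\end{proof}

\subsection{The interview minimization problems}
\begin{definition}[\cite{RGM16}]
Given an \smti\ instance $I$ and a true profile $\succ$, the problem \minicr\ asks for a feasible set of interviews of minimum size. This size is denoted by $\OPT$. Given also an integer $K$, the problem \icr\ asks whether $\OPT\le K$. In \minicrx\ a stable matching $\mu$ is given along with $I$ and $\succ$, and we ask for a smallest set that certifies $\mu$.
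\end{definition}

In \cite{RGM16} a solution is described by the refinement $I_T$, whose cost is the least number of interviews that produce it. The two formulations are equivalent. That paper also allows arbitrary partial orders as the initial information. Our hardness results carry over to this larger class, whereas our algorithms are for \smti, the class for which its main theorem is stated.

Section~\ref{sec:hard} proves the hardness results by a reduction from Vertex Cover. Section~\ref{sec:alg} reduces a relaxation of \minicr\ to Minimum Cut, and then gives the approximation algorithm and the two exact algorithms. Section~\ref{sec:conc} lists open problems.

\section{NP-completeness and inapproximability results}
\label{sec:hard}
Let \minvc\ be the problem of finding a minimum vertex cover of a graph $G$, and let $\tau(G)$ be the size of such a cover. We rely on the following results.

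\begin{fact}\label{fact:vc}
\begin{enumerate}[(i)]
\item On graphs of maximum degree at most $3$, the decision version of \minvc\ is NP-complete \cite{GJS76} and \minvc\ is APX-hard \cite{AK00}.
\item For every constant $1\le\kappa<2$, it is NP-hard to approximate \minvc\ within $\kappa$ on simple unweighted graphs \cite{OAI26}.
\end{enumerate}
\end{fact}

Part (ii) comes from a recent preprint, and was proved earlier under the Unique Games Conjecture by Khot and Regev~\cite{KR08}. We use it only for the last sentence of Theorem~\ref{thm:inapprox} and the corresponding part of Corollary~\ref{cor:smt}.

Let $G=(V,F)$ be a simple graph with $V=\{1,\dots,N\}$ and $N\ge2$. We build an instance $I(G)$ with men $m_i,p_i^j,r_i^j$ and women $w_i,q_i^j,s_i^j$ for all $i,j\in V$. Superscripts are taken modulo $N$. In the lists below, the best candidate is on the left, round brackets enclose a tie, and an entry in square brackets is present only under the stated condition.
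\[
\begin{array}{rlcl@{\qquad}rlcl}
m_i: & \multicolumn{3}{l}{(w_i\ \ q_i^i)} &
w_i: & \multicolumn{3}{l}{(m_i\ \ r_i^i)}\\[4pt]
p_i^j: & q_i^j & [\,s_j^i \text{ if } ij\in F\,] & q_i^{j+1} &
q_i^j: & p_i^{j-1} & [\,m_i \text{ if } j=i\,] & p_i^j\\[4pt]
r_i^j: & s_i^j & [\,w_i \text{ if } j=i\,] & s_i^{j+1} &
s_i^j: & r_i^{j-1} & [\,p_j^i \text{ if } ij\in F\,] & r_i^j
\end{array}
\]
In the true profile, $m_i$ and $w_i$ rank each other first. All other lists are already strict. Every list has length at most $3$ and every tie has size at most $2$.

For fixed $i$, the acceptable pairs among the agents $p_i^j,q_i^j$ form a cycle of length $2N$, and so do those among the agents $r_i^j,s_i^j$. We call these the \emph{cycle pairs}. Each edge $ij\in F$ contributes two \emph{links}, namely $(p_i^j,s_j^i)$ and $(p_j^i,s_i^j)$.

For $A,B\subseteq V$, let $\mu_{A,B}$ be the perfect matching that contains, for all $i,j\in V$,
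\begin{itemize}
\item the pair $(m_i,w_i)$;
\item the pair $(p_i^j,q_i^j)$ if $i\in A$, and the pair $(p_i^j,q_i^{j+1})$ if $i\notin A$;
\item the pair $(r_i^j,s_i^{j+1})$ if $i\in B$, and the pair $(r_i^j,s_i^j)$ if $i\notin B$.
\end{itemize}
Thus if $i\in A$, the men $p_i^j$ have their first choices and the women $q_i^j$ their last, and if $i\notin A$ the reverse holds. If $i\in B$, the women $s_i^j$ have their first choices and the men $r_i^j$ their last, and if $i\notin B$ the reverse holds.

\begin{lemma}\label{lem:structure}
The stable matchings of $I(G)$ are exactly the matchings $\mu_{A,B}$ such that
\begin{equation}\label{eq:cover}
i\in A \ \text{ or }\ j\in B\qquad\text{for every ordered pair $(i,j)$ with $ij\in F$.}
\end{equation}
A set of interviews certifies such a matching if and only if it contains
\[
T_{A,B}=\{(m_i,q_i^i): i\in A\}\cup\{(r_i^i,w_i): i\in B\}\cup\{(m_i,w_i): i\in A\cup B\}.
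\]
\end{lemma}
\begin{proof}
Every acceptable pair outside $\mu_{A,B}$ that is not a link has a member who is matched to his or her true first choice, so it does not block. The members of a link $(p_i^j,s_j^i)$ rank each other second out of three. The link therefore blocks exactly when both have their last choices, that is, when $i\notin A$ and $j\notin B$. Hence $\mu_{A,B}$ is stable if and only if \eqref{eq:cover} holds.

Now let $\mu$ be any stable matching. Since $\mu_{V,V}$ is stable and perfect, $\mu$ is perfect by Fact~\ref{fact:basic}(i). It contains each pair $(m_i,w_i)$, whose members are mutual first choices. For fixed $i$, the $N$ women $q_i^j$ must then be matched to the $N$ men $p_i^j$, and the $N$ men $r_i^j$ must be matched to the $N$ women $s_i^j$. An even cycle has just two perfect matchings, so $\mu=\mu_{A,B}$ for some $A$ and $B$.

It remains to find the PBPs of a stable $\mu_{A,B}$. Every PBP has a guard, and the list of a guard is not strict. So no cycle pair or link is a PBP. The pair $(m_i,q_i^i)$ is a PBP exactly when $q_i^i$ has her last choice, that is, when $i\in A$. Its only guard is then $m_i$. Likewise $(r_i^i,w_i)$ is a PBP exactly when $i\in B$, and its only guard is then $w_i$. Lemma~\ref{lem:cert} completes the proof.
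\end{proof}

\begin{lemma}\label{lem:transfer}
The instance $I(G)$ has $\OPT\le3\tau(G)$. From any feasible set $T$ we can compute in polynomial time a vertex cover of $G$ of size at most $|T|/2$. If a proper $3$-coloring of $G$ is also given, we can compute one of size at most $|T|/3$.
\end{lemma}
\begin{proof}
If $Z$ is a vertex cover, then $A=B=Z$ satisfies \eqref{eq:cover}. By Lemma~\ref{lem:structure}, $T_{Z,Z}$ is feasible, and its size is $3|Z|$.

Given a feasible set $T$, put
\[
A=\{i:(m_i,w_i),(m_i,q_i^i)\in T\},\qquad
B=\{i:(m_i,w_i),(r_i^i,w_i)\in T\}.
\]
By Lemma~\ref{lem:structure}, $T$ contains $T_{A',B'}$ for some $A',B'$ satisfying \eqref{eq:cover}. Then $A'\subseteq A$ and $B'\subseteq B$, so $A,B$ satisfy \eqref{eq:cover} too. Moreover $T\supseteq T_{A,B}$, and so
\begin{equation}\label{eq:cost}
|T|\ \ge\ |A|+|B|+|A\cup B|\ =\ 3|A\cap B|+2|A\triangle B|,
\end{equation}
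where $\triangle$ denotes symmetric difference. The set $A\cup B$ is a vertex cover by \eqref{eq:cover}, and its size is at most $|T|/2$ by \eqref{eq:cost}.

Given a $3$-coloring, let $J$ be a largest color class within $A\triangle B$. Then $J$ is independent and $|J|\ge|A\triangle B|/3$. Suppose that $i\notin A\cup B$ and $ij\in F$. Applying \eqref{eq:cover} to $(i,j)$ gives $j\in B$, and applying it to $(j,i)$ gives $j\in A$. Thus all neighbors of $V\setminus(A\cup B)$ lie in $A\cap B$, and $J\cup(V\setminus(A\cup B))$ is independent. Its complement is a vertex cover of size at most $|A\cap B|+\frac23|A\triangle B|$, which is at most $|T|/3$ by \eqref{eq:cost}.
\end{proof}

\begin{theorem}\label{thm:npc}
\icr\ is NP-complete and \minicr\ is APX-hard on \smti\ instances whose ties have size at most $2$ and whose lists have length at most $3$.
\end{theorem}
\begin{proof}
A set $T$ together with a matching that it certifies can be checked in polynomial time, so \icr\ is in NP. For hardness we use Fact~\ref{fact:vc}(i). Let $G$ have maximum degree at most $3$. Components isomorphic to $K_4$ can be covered optimally and deleted, so we may assume that there are none, and that $N\ge2$. By Brooks' theorem $G$ has a proper $3$-coloring, and one can be found in polynomial time~\cite{Lov75}. Lemma~\ref{lem:transfer} now gives $\OPT=3\tau(G)$ for $I(G)$. It also turns any feasible set of size at most $\lambda\cdot\OPT$ into a vertex cover of size at most $\lambda\tau(G)$.
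\end{proof}

\begin{theorem}\label{thm:inapprox}
Suppose that \minicr\ has a polynomial-time $\lambda$-approximation algorithm on \smti\ instances whose ties have size at most $2$ and whose lists have length at most $3$. Then \minvc\ has a polynomial-time $\frac32\lambda$-approximation algorithm on all graphs. Hence, by Fact~\ref{fact:vc}(ii), it is NP-hard to approximate \minicr\ on these instances within any constant $\lambda<4/3$.
\end{theorem}
\begin{proof}
Run the algorithm on $I(G)$. By Lemma~\ref{lem:transfer} it returns a feasible set $T$ with $|T|\le3\lambda\tau(G)$, from which we obtain a vertex cover of size at most $\frac32\lambda\tau(G)$. If $\lambda<4/3$, then $\frac32\lambda<2$.
\end{proof}

The short lists can be traded for complete ones.

\begin{corollary}\label{cor:smt}
The conclusions of Theorems~\ref{thm:npc} and~\ref{thm:inapprox} also hold for the class of \smt\ instances whose ties have size at most $2$.
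\end{corollary}
\begin{proof}
Append the missing candidates to the end of every list of $I(G)$, in an arbitrary strict order. The original stable matchings are perfect, so no new pair blocks any of them or is a PBP for any of them. In particular $\mu_{V,V}$ remains stable. Both members of a new pair prefer their partners in $\mu_{V,V}$ to each other, so by Fact~\ref{fact:basic}(ii) no new pair is a stable pair. The stable matchings, their PBPs and the guards are therefore unchanged. Lemmas~\ref{lem:structure} and~\ref{lem:transfer} continue to hold, and both proofs apply.
\end{proof}

Neither bound in Theorem~\ref{thm:npc} can be lowered unless $\mathrm{P}=\mathrm{NP}$. If all ties have size $1$, then $\OPT=0$. If all lists have length at most $2$, then the components of the graph $(M\cup W,E)$ are paths and cycles, and they can be treated separately. By Fact~\ref{fact:basic}(i) the stable matchings of a component all cover the same agents, which leaves at most two matchings to try. For each stable one we solve \minicrx, which takes polynomial time for ties of size at most $2$ \cite[Theorem~18]{RGM16}.

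\section{Approximation and polynomial-time solvable variants}
\label{sec:alg}
\subsection{Preliminaries}
Throughout this section we fix an \smti\ instance $I$ and a true profile $\succ$.

\begin{definition}
A \emph{guard set} for a stable matching $\mu$ is a set $X$ of matched agents that contains a guard of every pair in $\PBP(\mu)$. The \emph{relaxed cost} of $(\mu,X)$ is $|\PBP(\mu)|+|X|$.
\end{definition}

By Lemma~\ref{lem:cert}, a guard set $X$ yields the set of interviews
\[
T(\mu,X)=\PBP(\mu)\cup\bigl\{\{a,\mu(a)\}:a\in X\bigr\},
\]
which certifies $\mu$. Its size is at most the relaxed cost, which counts a matched pair twice if both members are in $X$. We shall minimize the relaxed cost over all stable matchings, of which there may be exponentially many. For this we need the rotation poset. A subset $S$ of a poset is \emph{closed} if $\sigma\in S$ and $\rho<\sigma$ imply $\rho\in S$.

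\begin{fact}[\cite{IL86,ILG87}; see also \cite{GI89,Man13}]\label{fact:rot}
The stable pairs can be computed in polynomial time, together with a poset $\Pi$ whose closed subsets $S$ are in bijection with the stable matchings $\mu_S$ in the following way. Let $a$ be an agent who is matched in the stable matchings. Let $c_0,\dots,c_h$ be the stable partners of $a$, listed from best to worst if $a$ is a man and from worst to best if $a$ is a woman. Then there is a chain $\rho_1<\dots<\rho_h$ in $\Pi$, computable in polynomial time, such that for every closed $S$ we have $\mu_S(a)=c_t$ with $t=|S\cap\{\rho_1,\dots,\rho_h\}|$.
\end{fact}

Write $\ind{\cdot}$ for the indicator of a statement, and encode $S$ by the variables $x_\rho=\ind{\rho\in S}$. The closed sets correspond to the $0/1$ solutions of
\begin{equation}\label{eq:closed}
x_\sigma\le x_\rho\qquad\text{for all }\rho<\sigma\text{ in }\Pi.
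\end{equation}
For a man $m$ with a tie $C$, a woman $w$ with a tie $D$, and a pair $(m,w)\in E$, define the following functions of the stable matching $\mu=\mu_S$:
\begin{align*}
\alpha_{m,C}&=\ind{\mu(m)\text{ is not in a tie earlier than }C}, &
\gamma_{m,w}&=\ind{w\succ_m\mu(m)},\\
\beta_{w,D}&=\ind{\mu(w)\text{ is in a tie earlier than }D}, &
\delta_{m,w}&=\ind{\mu(w)\succeq_w m}.
\end{align*}

\begin{lemma}\label{lem:threshold}
Each of these functions is equal to a constant or to a single variable $x_\rho$, which can be identified in polynomial time.
\end{lemma}
\begin{proof}
The functions $\alpha_{m,C}$ and $\gamma_{m,w}$ have the form $\ind{\mu(m)\notin U}$ for an initial segment $U$ of $\succ_m$. The functions $\beta_{w,D}$ and $\delta_{m,w}$ have the form $\ind{\mu(w)\in U}$ for an initial segment $U$ of $\succ_w$. If the agent in question is unmatched in the stable matchings, the function is constant. Otherwise its value is non-decreasing along the sequence $c_0,\dots,c_h$ of Fact~\ref{fact:rot}. It is then constant, or it first equals $1$ at some $c_t$ with $t\ge1$. In the latter case it equals $x_{\rho_t}$, because a closed set meets a chain in an initial segment.
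\end{proof}

A \emph{cut program} has $0/1$ variables, constraints of the form $y\le y'$, and an objective to be minimized that is a sum of terms $(y-y')^+=\max(y-y',0)$. Here $y$ and $y'$ stand for variables or for the constants $0$ and $1$. The following observation is standard.

\begin{lemma}\label{lem:cut}
A cut program can be solved, or shown to be infeasible, in polynomial time.
\end{lemma}
\begin{proof}
Take a node for each variable, a source for the constant $1$ and a sink for the constant $0$. Add an arc from $y$ to $y'$ of capacity $1$ for each term $(y-y')^+$, and one of infinite capacity for each constraint $y\le y'$. An assignment corresponds to the cut whose source side consists of the nodes of value $1$. The capacity of this cut is the objective value if all constraints hold, and is infinite otherwise.
\end{proof}

\subsection{Reduction from the relaxed problem to Minimum Cut}
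We introduce a variable $u_{m,C}$ for each man $m$ and each of his ties $C$, and a variable $v_{w,D}$ for each woman $w$ and each of her ties $D$. Informally, $u_{m,C}$ is a copy of $\alpha_{m,C}$ that we may lower at unit cost by putting $m$ into the guard set. Likewise $v_{w,D}$ is a copy of $\beta_{w,D}$ that we may raise at unit cost.

For $e=(m,w)\in E$, let $C$ be the tie of $m$ containing $w$ and let $D$ be the tie of $w$ containing $m$. We use the abbreviations
\[
\alpha_e=\alpha_{m,C},\quad u_e=u_{m,C},\quad \beta_e=\beta_{w,D},\quad v_e=v_{w,D},\quad \gamma_e=\gamma_{m,w},\quad\delta_e=\delta_{m,w}.
\]
Thus different pairs may share a variable. Directly from the definitions,
\begin{equation}\label{eq:pbp}
\alpha_e=1\text{ and }\beta_e=0\quad\Longleftrightarrow\quad e\in\mu\cup\PBP(\mu).
\end{equation}
Let $\mathcal P$ be the program in the $0/1$ variables $x,u,v$ that minimizes
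\begin{equation}\label{eq:obj}
\sum_{e\in E}(\alpha_e-\beta_e)^+
+\sum_{m,C}(\alpha_{m,C}-u_{m,C})^+
+\sum_{w,D}(v_{w,D}-\beta_{w,D})^+
\end{equation}
subject to \eqref{eq:closed} and
\begin{align}
\gamma_e&\le v_e &&\text{for every }e\in E,\label{eq:c1}\\
u_e&\le\delta_e &&\text{for every }e\in E,\label{eq:c2}\\
u_e&\le v_e &&\text{for every $e\in E$ that is not a stable pair.}\label{eq:c3}
\end{align}
By Lemma~\ref{lem:threshold}, $\mathcal P$ is a cut program that can be written down in polynomial time. By \eqref{eq:pbp}, the first sum in \eqref{eq:obj} equals $\nu+|\PBP(\mu)|$, where $\mu$ is the stable matching encoded by $x$.

\begin{theorem}\label{thm:relax}
For every \smti\ instance and true profile, a stable matching $\mu$ and a guard set $X$ for $\mu$ that together minimize the relaxed cost can be found in polynomial time.
\end{theorem}
\begin{proof}
We show that a pair $(\mu,X)$ of relaxed cost $K$ gives a solution of $\mathcal P$ of value $\nu+K$, and that from a solution of value $\nu+K$ we can read off a pair of relaxed cost at most $K$. The theorem then follows from Lemma~\ref{lem:cut}.

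\emph{From a guard set to a solution.} Let $x$ encode $\mu$. Put $u_{m,C}=0$ if $m\in X$ and $\mu(m)\in C$, and $u_{m,C}=\alpha_{m,C}$ otherwise. Put $v_{w,D}=1$ if $w\in X$ and $\mu(w)\in D$, and $v_{w,D}=\beta_{w,D}$ otherwise. Each member of $X$ contributes exactly $1$ to the last two sums in \eqref{eq:obj}, and the other agents contribute nothing. So the value is $\nu+K$.

To check the constraints, fix $e=(m,w)\in E$. We have $u_e\le\alpha_e$ and $v_e\ge\beta_e$. Recall that a guard of a PBP ranks his or her partner in the same tie as the other member of the pair. So if $e$ is a PBP, then $u_e=0$ whenever $m\in X$ is a guard of $e$, and $v_e=1$ whenever $w\in X$ is a guard of $e$.
\begin{itemize}
\item Suppose that \eqref{eq:c1} fails, so $w\succ_m\mu(m)$ and $v_e=0$. Then $e\notin\mu$, $\alpha_e=1$ and $\beta_e=0$, so $e$ is a PBP. As $m$ is not a guard of $e$, the woman $w$ is a guard and belongs to $X$. Hence $v_e=1$, a contradiction.
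\item Suppose that \eqref{eq:c2} fails, so $u_e=1$ and $m\succ_w\mu(w)$. Again $e\notin\mu$, $\alpha_e=1$ and $\beta_e=0$, so $e$ is a PBP. As $w$ is not a guard of $e$, the man $m$ is a guard and belongs to $X$. Hence $u_e=0$, a contradiction.
\item Suppose that \eqref{eq:c3} fails, so $e$ is not a stable pair, $u_e=1$ and $v_e=0$. Once more $e\notin\mu$, $\alpha_e=1$ and $\beta_e=0$, so $e$ is a PBP. It has a guard in $X$, so $u_e=0$ or $v_e=1$, a contradiction.
\end{itemize}

\emph{From a solution to a guard set.} Let $(x,u,v)$ be a solution of value $\nu+K$, and let $\mu$ be the stable matching encoded by $x$. Let $X$ consist of the matched men $m$ with $\alpha_{m,C}>u_{m,C}$ for some $C$, and the matched women $w$ with $v_{w,D}>\beta_{w,D}$ for some $D$. Then $|X|$ is at most the total of the last two sums in \eqref{eq:obj}, so $|\PBP(\mu)|+|X|\le K$.

Let $e=(m,w)$ be a PBP, so that $\alpha_e=1$ and $\beta_e=0$. We show that $X$ contains a guard of $e$. Recall that $e$ has at least one guard and that guards are matched.
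\begin{itemize}
\item If $m$ is not a guard, then $w$ is a guard and $\gamma_e=1$. By \eqref{eq:c1} we have $v_e=1>\beta_e$, so $w\in X$.
\item If $w$ is not a guard, then $m$ is a guard and $\delta_e=0$. By \eqref{eq:c2} we have $u_e=0<\alpha_e$, so $m\in X$.
\item If both are guards, then $e$ is not a stable pair, by Fact~\ref{fact:basic}(ii). By \eqref{eq:c3} we have $u_e=0$ or $v_e=1$, so $m\in X$ or $w\in X$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:approx}
\minicr\ has a polynomial-time $4/3$-approximation algorithm on \smti\ instances.
\end{theorem}
\begin{proof}
Compute $(\mu,X)$ by Theorem~\ref{thm:relax} and return the feasible set $T(\mu,X)$.

Let $T^*$ be an optimal set of interviews, and let $\mu^*$ be a matching that it certifies. Put $b=|\PBP(\mu^*)|$ and $d=|T^*\cap\mu^*|$. By Lemma~\ref{lem:cert} we have $\OPT\ge b+d$, and for each pair in $\PBP(\mu^*)$ we can choose a guard $a$ with $\{a,\mu^*(a)\}\in T^*$. The chosen agents form a guard set $X^*$ for $\mu^*$. We made $b$ choices, so $|X^*|\le b$. Every chosen agent belongs to a pair of $T^*\cap\mu^*$, so $|X^*|\le2d$. Therefore
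\[
|T(\mu,X)|\ \le\ |\PBP(\mu)|+|X|\ \le\ b+|X^*|\ \le\ b+\tfrac13\, b+\tfrac23\cdot2d\ =\ \tfrac43(b+d),
\]
which is at most $\frac43\OPT$.
\end{proof}

\subsection{Two exactly solvable settings}
Call a pair $(m,w)\in E$ \emph{doubly tied} if $w$ lies in a tie of size at least $2$ on the list of $m$, and $m$ lies in a tie of size at least $2$ on the list of $w$.

\begin{theorem}\label{thm:oneside}
\minicr\ can be solved in polynomial time on \smti\ instances in which no stable pair is doubly tied. In particular, this holds if all agents on one side have strict lists.
\end{theorem}
\begin{proof}
We use the algorithm and notation of Theorem~\ref{thm:approx}. A guard ranks his or her partner in a tie of size at least $2$. Hence no pair of $\mu^*$ has both members in $X^*$, and $|X^*|\le d$. The algorithm thus returns at most $b+d\le\OPT$ interviews.
\end{proof}

In a market with common tiers every pair may be doubly tied, so a different argument is needed.

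\begin{theorem}\label{thm:tiers}
\minicr\ can be solved in polynomial time on \smti\ instances in which all men have the same sequence of ties $W_1,\dots,W_\ell$ and all women have the same sequence of ties $M_1,\dots,M_k$.
\end{theorem}
\begin{proof}
After discarding agents who belong to no acceptable pair we have $E=M\times W$, where possibly $|M|\ne|W|$. If one side is empty then $\OPT=0$. Write $M_{\le i}=M_1\cup\dots\cup M_i$ and $W_{\le j}=W_1\cup\dots\cup W_j$, for $i,j\ge1$.

\emph{All stable matchings have equally many PBPs.} Let $\mu$ be stable. There are no pairs $(m,w),(m',w')\in\mu$ with $m$ in an earlier tie than $m'$ and $w'$ in an earlier tie than $w$, since $(m,w')$ would block. Similarly, no unmatched agent is in an earlier tie than a matched agent of the same side. We can therefore number the men $m_1,m_2,\dots$ and the women $w_1,w_2,\dots$, each in non-decreasing order of ties, so that $\mu=\{(m_t,w_t):t\le\nu\}$. The ties containing $m_t$ and $w_t$ depend only on $t$, and not on $\mu$. Hence whether $(m_t,w_{t'})$ is a PBP depends only on $t$ and $t'$. So $|\PBP(\mu)|$ is the same for all stable $\mu$.

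\emph{Splitting the market.} Suppose that $|M_{\le i}|=|W_{\le j}|$ for some $(i,j)\ne(k,\ell)$. By the numbering above, every stable matching matches $M_{\le i}$ onto $W_{\le j}$. Split the market into the part $M_{\le i}\cup W_{\le j}$ and the rest. Every stable matching of the first part is perfect, and each agent in that part ranks its candidates in earlier ties than all others. So a pair that joins the two parts never blocks a union of stable matchings of the parts, and is never a PBP for it. The stable matchings of the market are thus exactly these unions, and by Lemma~\ref{lem:cert} the parts can be solved separately. After repeated splitting we may assume that $|M_{\le i}|=|W_{\le j}|$ only if $(i,j)=(k,\ell)$. Let $b$ be the common number of PBPs in this market.

\emph{At most one matched pair avoids an interview.} Call a pair $(m,w)$ of a stable matching $\mu$ \emph{unenvied} if $\mu(w')\succ_{w'}m$ for all $w'\ne w$ and $\mu(m')\succ_{m'}w$ for all $m'\ne m$.

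Let $T$ certify $\mu$, and let $(m,w)\in\mu\setminus T$ with $m\in M_i$ and $w\in W_j$. Take any $w'\in W_{\le j}\setminus\{w\}$. As $(m,w)\notin T$, the man $m$ does not strictly prefer $w$ to $w'$ in $I_T$. By super-stability $w'$ strictly prefers $\mu(w')$ to $m$ in $I_T$. Hence $\mu(w')\succ_{w'}m$, and in particular $\mu(w')\in M_{\le i}$. So $\mu$ matches all of $W_{\le j}$ into $M_{\le i}$. Symmetrically, every $m'\in M_{\le i}\setminus\{m\}$ has $\mu(m')\succ_{m'}w$, and $\mu$ matches all of $M_{\le i}$ into $W_{\le j}$. It follows that $|M_{\le i}|=|W_{\le j}|$. Therefore $(i,j)=(k,\ell)$, and $(m,w)$ is unenvied.

If $(m',w')$ were a second pair in $\mu\setminus T$, it would also lie in $M_k\times W_\ell$. Then $(m,w')$ would be a PBP in which neither member has interviewed his or her partner, contrary to Lemma~\ref{lem:cert}. Consequently $\OPT\ge b+\nu-1$, and $\OPT\ge b+\nu$ unless some stable matching has an unenvied pair.

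Both bounds are attained. The set $\PBP(\mu)\cup\mu$ certifies any stable $\mu$. If $(m,w)\in\mu$ is unenvied, then every PBP containing $m$ or $w$ is guarded by its other member, so the interview $(m,w)$ can be omitted from this set.

\emph{Finding an unenvied pair.} Fix a stable pair $(m,w)$ and consider the conditions
\[
\delta_{m,w'}=1\ \text{ for all }w'\in W,\qquad\gamma_{m',w}=0\ \text{ for all }m'\in M.
\]
They hold if $(m,w)$ is an unenvied pair of $\mu$. Conversely, suppose that a stable matching $\mu$ satisfies them. The cases $w'=w$ and $m'=m$ give $\mu(w)\succeq_w m$ and $\mu(m)\succeq_m w$, so $(m,w)\in\mu$ by Fact~\ref{fact:basic}(ii). The remaining conditions then say that $(m,w)$ is unenvied. By Lemma~\ref{lem:threshold}, the conditions together with \eqref{eq:closed} are the constraints of a cut program. Applying Lemma~\ref{lem:cut} once for each stable pair, we either find a stable matching with an unenvied pair or learn that none exists.
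\end{proof}

\section{Conclusion and Future Work}
\label{sec:conc}
When the initial information is given by ties, offline interview minimization is NP-hard as soon as ties of size $2$ are allowed, and it can always be approximated within $4/3$. Given the factor-two hardness of Vertex Cover, no smaller constant is achievable unless $\mathrm{P}=\mathrm{NP}$. Since \minicrx\ is tractable for ties of size $2$, the hardness comes entirely from the choice of the stable matching.

Several questions remain. Our algorithm does not cover arbitrary initial partial orders. There the candidates known to be better than a given one need not form an initial segment of the true order, so the proof of Lemma~\ref{lem:threshold} does not apply. The best ratio for \minicrx\ on \smti\ is also open: fixing $x$ in $\mathcal P$ gives $4/3$, but Theorem~\ref{thm:inapprox} says nothing about a prescribed matching. Finally, it would be interesting to know the approximation threshold for many-to-one markets, where a hospital may have to compare a rival applicant with several of its assignees.

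\end{document}
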